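\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Property}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\MI}{\mathsf{I}}

\begin{document}

\title{Optimal Signaling for Decentralized Routing in Linear Gaussian Networks with Public Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous-time routing problem with any number of stations, each run by its own controller, is solved. The model is linear and Gaussian: queue lengths are signed deviations from an operating point, and the stations have independent initial states and independent nondegenerate Brownian inputs. Each controller sees its own queues and chooses transfer rates. The realized flows equal these rates plus independent white noise, and all controllers observe them. Holding and routing costs are quadratic and may couple all stations. Routing is the only means of communication, and it is both costly and noisy. The information structure is therefore non-classical, and centralized performance is in general out of reach.

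The exact optimal cost over all policies, linear or not, is determined. For a finite horizon with nondegenerate Gaussian initial states, it is the centralized cost plus the value of one convex program per station. For the average cost, under a Riccati solvability condition and with positive definite local holding costs, these programs are semidefinite programs. Explicit linear policies approach both values. With one queue per station, a time-invariant linear policy attains the optimal average cost. For pure routing dynamics with equal link costs and noise levels, the price of decentralization is found in closed form. The average cost problem is also solved in slotted time when each station has one queue and one outgoing link.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the stations of a network are run by separate controllers, a routing decision moves load and also tells the other controllers something about the sender's queue. The second effect is called signaling. \citet{OT} found an optimal signaling strategy for two identical queues with free and perfectly observed transfers. Their policy compares each queue with a threshold computed from common information. It is optimal because it matches a centralized controller, so in their model communication and control do not conflict. Once transfers are costly and noisy, a controller must pay to be understood. The centralized bound is then no longer tight, and a different lower bound is needed.

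In this paper we solve such a problem in a linear-quadratic-Gaussian (LQG) model. There are $n$ stations, which need not be alike, and each may hold several queues. A controller privately observes its queues and chooses its transfer rates. The realized flows are noisy and public. We keep the central feature of the model of \citet{OT}: the quantity that carries the signal is the same quantity that moves the queues.

The LQG form does not by itself make signaling tractable. Linear policies are optimal under partially nested information \citep{HC} and when the controllers' actions can substitute for one another \citep{AN}, but they can fail otherwise \citep{W}. If real-valued actions are shared without noise, their low-order digits can carry unlimited information \citep{Bi,SA}. For subsystems with independent noise and shared actions, \citet{M} proved conditional independence and derived a dynamic program over beliefs; see also \citet{NMT}. That program does not in general give an explicit policy.

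The closest optimality results use information inequalities. \citet{BB87,BB89} proved linear optimality for scalar teams with one sender and one receiver. A continuous-time coding theorem for a scalar source is in \citet[Chap.~16]{LS}. \citet{TKPM} expressed the information needed to track a vector source as a semidefinite program, and \citet{TZUS} studied linear sensors in continuous time. In the multistage problems among these, the signal does not itself drive the plant. For signals that do, \citet{CG25} studied the capacity of the resulting channel, and \citet{CG26} proposed a leader--follower scheme. \citet{VA} constructed linear signaling equilibria in games, and \citet{ZB} solved a multistage team with the signaling controllers restricted to be linear. We know of no earlier global optimum for a dynamic LQG team in which several controllers signal to one another through noisy and costly actions.

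Three questions, adapted from \citet{OT}, guide the analysis. What should a controller remember? How far should it depart from good control in order to inform the others? What does decentralization cost when this is done optimally? We answer them in Sections \ref{sec:SR}--\ref{sec:infinite} and return to them in Section \ref{sec:diss}.

\subsection*{Contribution of the paper}
For the model of Section \ref{sec:model}, nonlinear signaling cannot lower the optimal cost achievable by linear policies. That cost is given by one Riccati equation and one convex program per station. We prove this for a finite horizon with nondegenerate Gaussian initial states (Theorem \ref{thm:fin}), and for the average cost under Assumptions \ref{as:Q}--\ref{as:S} (Theorem \ref{thm:inf}). No symmetry, weak coupling or small noise is required. Corollary \ref{cor:route} gives a closed form for pure routing with equal link costs and noise levels. Theorem \ref{thm:slot} treats scalar stations in slotted time.

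The decomposition of the cost follows the common information approach, and our entropy bound is a continuous-time version of the converse in sequential rate--distortion theory \citep{GP,TKPM}. The additional step is to bound the \emph{control} value of a signal by the variance that it removes from the common estimate. We then show that one linear policy makes both bounds tight, exactly or in the limit, in all dimensions. That policy uses oscillating gains, a device known in decentralized stabilization \citep{AM}.

\subsection*{Organization}
Section \ref{sec:model} formulates the problems. Section \ref{sec:SR} derives constraints obeyed by every policy. Section \ref{sec:prelim} constructs the policy $\hat g$. Sections \ref{sec:finite} and \ref{sec:infinite} solve the finite and infinite horizon problems, and Section \ref{sec:diss} concludes. Longer proofs are in the appendices.

\subsection*{Notation}
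Subscripts denote time and superscripts denote stations. We drop the superscript when the station is fixed. For a block matrix $L$, $L^i$ is its $i$th block column and $L^{ji}$ its $(j,i)$ block. The $i$th block column of the identity on the action space is $E^i$. We write $|x|_R^2=x^\top Rx$, and $\|\cdot\|_*$ for the sum of singular values. Differential entropy is $\ent$ and mutual information is $\MI$, both in nats.

\section{System Model and Problem Formulation}
\label{sec:model}

\subsection*{System Model}
Station $i=1,\dots,n$ has queue lengths $X^i_t\in\mathbb R^{d_i}$. Its controller $C_i$ chooses transfer rates $U^i_t\in\mathbb R^{m_i}$, where $d_i,m_i\ge1$. The cumulative realized flows $Y^i_t$ and the queue lengths obey
\begin{align}
dY^i_t&=U^i_t\,dt+dV^i_t,\qquad Y^i_0=0,\label{eq:Y}\\
dX^i_t&=A^iX^i_t\,dt+\sum_{j=1}^nB^{ij}\,dY^j_t+dW^i_t.\label{eq:X}
\end{align}
Here $V^i$ is a standard Brownian motion, and $W^i$ is a Brownian motion with covariance $\Sigma^i\succ0$ per unit time. The variables $X^i_0$ are square integrable, and all the $X^i_0,W^i,V^i$ are mutually independent. Any other nonsingular covariance of $V^i$ reduces to this case by a change of coordinates. We write $A$ and $\Sigma$ for the block diagonal matrices with blocks $A^i$ and $\Sigma^i$.

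All quantities are deviations from a nominal operating point and may be negative. Pure routing corresponds to $A=0$, with $B$ the incidence matrix of the network. Departures proportional to the queue length give $A^i\prec0$. Our results allow arbitrary real matrices $A^i$ and $B^{ij}$.

Controller $C_i$ acts on the information
\begin{align}
I^i_t=\{X^i_s,\ Y^1_s,\dots,Y^n_s:\ s\le t\},\qquad U^i_t=g^i_t(I^i_t),
\end{align}
where $g^i$ is a progressively measurable functional. This structure is not partially nested: $U^i$ affects what $C_j$ sees, but $C_j$ does not know $I^i_t$.

A policy $g$ belongs to $\mathcal G_d$ if the closed loop has a solution on a filtered probability space on which $(W,V)$ is a Brownian motion, with $\E\int_0^T|U_t|^2dt<\infty$ for all $T$. If there are several solutions, our lower bounds hold for each. The centralized class $\mathcal G_c$ is defined in the same way, with $U_t$ depending on all the $I^i_t$.

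\subsection{The finite horizon problem}
Fix $Q\succeq0$ and $R\succ0$, not necessarily block diagonal. The problem is to minimize, over $\mathcal G_d$,
\begin{align}
J^g_T=\E\int_0^T\big(|X_t|_Q^2+|U_t|_R^2\big)\,dt.
\end{align}

\subsection{The infinite horizon average cost per unit time problem}
The problem is to minimize $J^g=\limsup_{T\to\infty}J^g_T/T$ over $\mathcal G_d$.

\section{Qualitative Properties of Decentralized Policies}
\label{sec:SR}

Let $S_t$ be a symmetric solution of
\begin{align}
-\dot S_t=A^\top S_t+S_tA+Q-S_tBR^{-1}B^\top S_t,\label{eq:ric}
\end{align}
and put $L_t=R^{-1}B^\top S_t$ and $N=\Sigma+BB^\top$. It\^o's formula gives, for every $g\in\mathcal G_c$,
\begin{align}
J^g_T+\E|X_T|^2_{S_T}=\E|X_0|_{S_0}^2+\int_0^T\tr(S_tN)\,dt+\E\int_0^T|U_t+L_tX_t|_R^2\,dt.\label{eq:square}
\end{align}
For the finite horizon we take $S_T=0$. For the infinite horizon we take a constant solution.

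Fix $g\in\mathcal G_d$. The common information is $\cY_t=\sigma(Y_s:s\le t)$. Put
\[
\hat X_t=\E[X_t|\cY_t],\qquad \tilde X_t=X_t-\hat X_t,
\]
and define $\hat U_t,\tilde U_t$ likewise. Let $Z^i$ be the state of station $i$ without routing:
\[
dZ^i_t=A^iZ^i_t\,dt+dW^i_t,\qquad Z^i_0=X^i_0.
\]
By \eqref{eq:X}, $X^i_t-Z^i_t$ is a function of the past of $Y$. Hence $U^i_t$ is a function of the pasts of $Z^i$ and $Y$, and
\begin{align}
\tilde X^i_t=Z^i_t-\E[Z^i_t|\cY_t].\label{eq:hidden}
\end{align}
Thus a policy decides what is revealed about $Z^i$, but it cannot change $Z^i$.

The first property is the counterpart of Proposition 2 of \citet{M} and Property 1 of \citet{OT}.

\begin{prop}\label{P:ind}
The paths $(Z^i_s)_{s\le t}$, $i=1,\dots,n$, are conditionally independent given $\cY_t$.
\end{prop}
\begin{proof}See Appendix \ref{app:SR}.\end{proof}

For each station define the deterministic matrices
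\[
P^i_t=\E[\tilde X^i_t\tilde X^{i\top}_t],\qquad
K^i_t=\E[\tilde X^i_t\tilde U^{i\top}_t],\qquad
\Pi^i_t=\E[\tilde U^i_t\tilde U^{i\top}_t],
\]
and the weights $\Gamma^i_t=L_t^{i\top}RL^i_t$ and $H^i_t=E^{i\top}RL^i_t$.

\begin{prop}\label{P:split}
For almost every $t$,
\[
\E|U_t+L_tX_t|_R^2=\E|\hat U_t+L_t\hat X_t|_R^2+\sum_{i=1}^n c^i_t,
\]
where
\[
c^i_t=\E|E^i\tilde U^i_t+L^i_t\tilde X^i_t|_R^2=\tr(\Gamma^i_tP^i_t)+2\tr(H^i_tK^i_t)+\tr(R^{ii}\Pi^i_t).
\]
\end{prop}
\begin{proof}
We have $U+LX=(\hat U+L\hat X)+\sum_i(E^i\tilde U^i+L^i\tilde X^i)$. Given $\cY_t$, the first term is constant. The other terms are centered and, by Property \ref{P:ind}, independent. All cross terms therefore vanish.
\end{proof}

The next property contains the two limits on signaling. Part (a) says that an action correlated with the hidden state necessarily reduces the common uncertainty about it. Part (b) says that reducing this uncertainty takes effort. Define
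\begin{align}
M^i_t=A^iP^i_t+P^i_tA^{i\top}+\Sigma^i-\dot P^i_t.\label{eq:M}
\end{align}

\begin{prop}\label{P:info}
The following hold for each station.
\begin{enumerate}
\item[(a)] $P_t$ is locally absolutely continuous, $P_t\succ0$ for $t>0$, and $M_t\succeq K_tK_t^\top$ for almost every $t$.
\item[(b)] For each $s>0$ there is $\Delta_s<\infty$ such that, for all $T\ge s$,
\begin{align}
\int_s^T\tr\Pi_t\,dt\ \ge\ \int_s^T\tr(M_tP_t^{-1})\,dt-\Delta_s.\label{eq:info}
\end{align}
If $X^i_0$ is nondegenerate Gaussian, this also holds for $s=0$ with $\Delta_0=0$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{app:SR}.\end{proof}

Let $r^i>0$ be the smallest eigenvalue of $R^{ii}$, with unit eigenvector $v^i$. This is the cheapest direction in which $C_i$ can act. For $P\succ0$ define
\begin{align}
\ell^i_t(P,K,M)={}&\tr(\Gamma^i_tP)+2\tr(H^i_tK)+\tr(R^{ii}K^\top P^{-1}K)\nonumber\\
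&+r^i\tr\big((M-KK^\top)P^{-1}\big),\label{eq:ell}\\
f^i_t(P,K)={}&\tr(\Gamma^i_tP)+2\tr(H^i_tK)+\tr\big((R^{ii}-r^i\Id)K^\top P^{-1}K\big)\nonumber\\
&+r^i\tr(\Sigma^iP^{-1})+2r^i\tr A^i.\label{eq:f}
\end{align}
The function $f^i_t$ is convex, because $(P,x)\mapsto x^\top P^{-1}x$ is convex. Whenever $M_t$ is given by \eqref{eq:M},
\begin{align}
\ell^i_t(P_t,K_t,M_t)=f^i_t(P_t,K_t)-r^i\frac{d}{dt}\log\det P_t.\label{eq:ellf}
\end{align}

\begin{lemma}\label{lm:low}
With $s$ and $\Delta_s$ as in Property \ref{P:info}(b),
\[
\int_s^Tc^i_t\,dt\ \ge\ \int_s^T\ell^i_t(P_t,K_t,M_t)\,dt-r^i\Delta_s.
\]
\end{lemma}
\begin{proof}
The matrix $\Pi-K^\top P^{-1}K$ is a Schur complement of a covariance matrix, so it is positive semidefinite. Therefore
\[
\tr(R^{ii}\Pi)\ge\tr(R^{ii}K^\top P^{-1}K)+r^i\tr(\Pi-K^\top P^{-1}K).
\]
This gives $c^i_t\ge\ell^i_t+r^i\big(\tr\Pi_t-\tr(M_tP_t^{-1})\big)$. Integrate and apply \eqref{eq:info}.
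\end{proof}

\section{The Decentralized Policy $\hat g$ and Preliminary Results}
\label{sec:prelim}

A \emph{design} for station $i$ is a pair of deterministic functions $(P_t,K_t)$ with the following properties: $P_t\succ0$ is absolutely continuous, $K_t\in\mathbb R^{d_i\times m_i}$ is measurable, and the matrix $M_t$ in \eqref{eq:M} satisfies $M_t\succeq K_tK_t^\top$ almost everywhere. We now turn a family of designs into a policy.

Let $\chi^i(u)\in\mathbb R^{d_i}$ have coordinates $\sqrt2\cos(2\pi ku)$, $k=1,\dots,d_i$. Over one period, $\chi^i$ has mean $0$ and $\chi^i\chi^{i\top}$ has mean $\Id$. For a frequency $\omega>0$ put
\begin{align}
G^i_t=K^i_t+\big(M^i_t-K^i_tK^{i\top}_t\big)^{1/2}\chi^i(\omega t)\,v^{i\top}.\label{eq:G}
\end{align}
The policy $\hat g=\hat g(\omega)$ is
\begin{align}
U^i_t&=-(L_t\xi_t)^i+G^{i\top}_t(P^i_t)^{-1}(X^i_t-\xi^i_t),\label{eq:ghat}\\
d\xi^i_t&=A^i\xi^i_t\,dt+\sum_jB^{ij}dY^j_t+G^i_t\big(dY^i_t+(L_t\xi_t)^i\,dt\big),\qquad \xi_0=\E X_0.\label{eq:xi}
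\end{align}
Every controller can compute the common estimate $\xi_t$ from the flows. The closed loop is linear, and $G^i$ is locally square integrable because $M^i$ is locally integrable. Hence $\hat g\in\mathcal G_d$.

The action \eqref{eq:ghat} has three parts. The first is the centralized feedback applied to the common estimate. The second, through $K^i$, responds to the private estimation error and both controls and informs. The third modulates that error onto carriers in the direction $v^i$. As $\omega$ grows it moves no net load, but it still informs.

\begin{lemma}\label{lm:ach}
\begin{enumerate}
\item[(a)] For designs on $[0,T]$ with $P^i_0=\operatorname{Cov}(X^i_0)$, the policy $\hat g(\omega)$ satisfies
\[
\lim_{\omega\to\infty}\E\int_0^T|U_t+L_tX_t|_R^2\,dt=\sum_i\int_0^T\ell^i_t(P^i_t,K^i_t,M^i_t)\,dt.
\]
\item[(b)] Let $L$ and the designs be constant, with no condition on $\operatorname{Cov}(X^i_0)$. Then, as $\omega\to\infty$,
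\[
\limsup_{T\to\infty}\frac1T\,\E\int_0^T|U_t+LX_t|_R^2\,dt\le\sum_if^i(P^i,K^i)+O(1/\omega).
\]
If $M^i=K^iK^{i\top}$ for all $i$, then $\hat g$ is time-invariant and the error term is absent.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:prelim}.\end{proof}

\section{The finite horizon problem}
\label{sec:finite}

\subsection{Analysis}
Let $S_t$ solve \eqref{eq:ric} with $S_T=0$. By \eqref{eq:square}, the optimal centralized cost is $J^c_T=\E|X_0|^2_{S_0}+\int_0^T\tr(S_tN)\,dt$.

\begin{theorem}\label{thm:fin}
Suppose that every $X^i_0$ is nondegenerate Gaussian. Then
\begin{align}
\inf_{g\in\mathcal G_d}J^g_T=J^c_T+\sum_{i=1}^n\ \inf_{(P,K)}\left\{\int_0^Tf^i_t(P_t,K_t)\,dt+r^i\log\frac{\det P_0}{\det P_T}\right\},\label{eq:fin}
\end{align}
where the $i$th infimum is over designs for station $i$ with $P_0=\operatorname{Cov}(X^i_0)$. Each of these problems is convex, and the linear policies $\hat g$ approach the value \eqref{eq:fin}.
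\end{theorem}
\begin{proof}
By \eqref{eq:ellf}, the expression in braces equals $\int_0^T\ell^i_t\,dt$. For any $g\in\mathcal G_d$, Property \ref{P:info}(a) shows that its moments $(P^i_t,K^i_t)$ form a design. Equation \eqref{eq:square}, Property \ref{P:split} and Lemma \ref{lm:low} with $s=0$ then show that $J^g_T$ is at least the right side of \eqref{eq:fin}.

Conversely, choose nearly optimal designs and apply Lemma \ref{lm:ach}(a) and \eqref{eq:square}.

The objective is convex because $f^i_t$ and $-\log\det$ are convex and $P_0$ is fixed. The constraint $M_t\succeq K_tK_t^\top$ is convex because $M$ is affine in the path $P$.
\end{proof}

\subsection{Comparison to the performance under centralized information}
The sum in \eqref{eq:fin} is the exact price of decentralization. Putting $\Omega=E^iK^\top P^{-1}+L^i_t$, we can rewrite \eqref{eq:ell} as
\begin{align}
\ell^i_t=\tr(\Omega^\top R\,\Omega P)+r^i\tr\big((M-KK^\top)P^{-1}\big).\label{eq:two}
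\end{align}
Both terms are nonnegative. The first measures how far the response of $C_i$ to its private error is from the response that all controllers would make under centralized information. The second is the cost of the carrier, which buys information at $2r^i$ per nat.

\section{Infinite horizon}
\label{sec:infinite}

The initial states need no longer be Gaussian. We make two assumptions.

\begin{assumption}\label{as:Q}
$Q^{ii}\succ0$ for every $i$.
\end{assumption}
\begin{assumption}\label{as:S}
The equation $A^\top S+SA+Q=SBR^{-1}B^\top S$ has a solution with $0\preceq S\preceq\gamma Q$ for some $\gamma<\infty$.
\end{assumption}

Both hold if $Q\succ0$ and $(A,B)$ is stabilizable. Assumption \ref{as:S} also holds if $A=0$ and $\ker Q=\ker B^\top$: solve the equation on the range of $B$, where $Q$ and $BR^{-1}B^\top$ are positive definite, and extend $S$ by zero. This case covers load balancing, where the cost penalizes exactly the imbalances that routing can change.

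We use this constant $S$, so $L$ and $f^i$ are constant. Put $J^c=\tr(SN)$ and
\begin{align}
p^i=\min\big\{f^i(P,K):\ P\succ0,\ \ KK^\top\preceq A^iP+PA^{i\top}+\Sigma^i\big\}.\label{eq:sdp}
\end{align}
This is a semidefinite program. Indeed, replace $K^\top P^{-1}K$ and $P^{-1}$ in \eqref{eq:f} by matrix variables that dominate them, and write the three constraints as Schur complements.

\subsection{Analysis}

\begin{theorem}\label{thm:inf}
Under Assumptions \ref{as:Q}--\ref{as:S}, the optimal centralized average cost is $J^c$, and
\begin{align}
\inf_{g\in\mathcal G_d}J^g=J^c+\sum_{i=1}^np^i.\label{eq:main}
\end{align}
The policy $\hat g(\omega)$ built from minimizers of \eqref{eq:sdp} is within $O(1/\omega)$ of this value. If each $r^i$ has multiplicity at least $d_i$ as an eigenvalue of $R^{ii}$, a time-invariant policy $\hat g$ attains it. In particular, this is so when every station has one queue.
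\end{theorem}

The proof has four steps. We show that \eqref{eq:sdp} has a minimizer, prove the lower bound, prove the upper bound, and finally remove the carrier.

\subsubsection*{Step 1}
The pair $(\eta\,\Id,0)$ is feasible for small $\eta>0$. The $(i,i)$ block of the Riccati equation reads $\Gamma^i=Q^{ii}+A^{i\top}S^{ii}+S^{ii}A^i$. For feasible $(P,K)$ and $M=A^iP+PA^{i\top}+\Sigma^i\succeq0$, it follows that
\[
\tr(\Gamma^iP)=\tr(Q^{ii}P)+\tr\big(S^{ii}(M-\Sigma^i)\big)\ge\tr(Q^{ii}P)-\tr(S^{ii}\Sigma^i).
\]
Also $\tr(KK^\top)\le\tr M=O(1+\tr P)$. By Assumption \ref{as:Q}, the matrices $P$, $K$ and $P^{-1}$ are therefore bounded on each feasible sublevel set of $f^i$. The minimum is attained.

\subsubsection*{Step 2}
Let $g\in\mathcal G_d$ have $J^g<\infty$, and put $j_t=\E(|X_t|_Q^2+|U_t|_R^2)$. For $\beta>0$ write
\[
\langle x\rangle=\beta\int_1^\infty e^{-\beta(t-1)}x_t\,dt.
\]
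By Fubini's theorem, the function $T\mapsto\int_1^Tx_t\,dt$ has mean $\langle x\rangle/\beta$. It follows that $\limsup_{\beta\to0}\langle j\rangle\le J^g$.

Property \ref{P:ind} gives $j_t\ge\tr(Q^{ii}P^i_t)+\tr(R^{ii}\Pi^i_t)$. Hence $\langle P^i\rangle$ and $\langle\Pi^i\rangle$ stay bounded as $\beta\to0$, and so does $\langle|K^i|\rangle$ by the Cauchy--Schwarz inequality.

For almost every $T\ge1$ we have
\begin{align*}
\int_1^T\Big(J^c+\sum_ic^i_t\Big)dt&\le\int_1^Tj_t\,dt+\gamma j_T,\\
\int_1^TK^i_tK^{i\top}_t\,dt&\preceq\int_1^T\big(A^iP^i_t+P^i_tA^{i\top}+\Sigma^i\big)\,dt+P^i_1,\\
\int_1^Tf^i(P^i_t,K^i_t)\,dt&\le\int_1^Tc^i_t\,dt+r^i\tr P^i_T+\mathrm{const}.
\end{align*}
The first inequality follows from \eqref{eq:square}, Property \ref{P:split} and Assumption \ref{as:S}. The second follows from Property \ref{P:info}(a). The third follows from Lemma \ref{lm:low} with $s=1$, equation \eqref{eq:ellf}, and $\log\det P\le\tr P$.

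Take means in $T$, multiply by $\beta$, and use Jensen's inequality:
\begin{align}
J^c+\sum_i\langle c^i\rangle&\le(1+\gamma\beta)\langle j\rangle,\label{eq:a1}\\
\langle K^i\rangle\langle K^i\rangle^\top&\preceq A^i\langle P^i\rangle+\langle P^i\rangle A^{i\top}+\Sigma^i+\beta P^i_1,\label{eq:a2}\\
f^i(\langle P^i\rangle,\langle K^i\rangle)&\le\langle c^i\rangle+O(\beta).\label{eq:a3}
\end{align}
Let $\beta\to0$ along a sequence on which all $\langle P^i\rangle$ and $\langle K^i\rangle$ converge. By \eqref{eq:a1} and \eqref{eq:a3}, $\tr(\Sigma^i\langle P^i\rangle^{-1})$ stays bounded, so the limit of $\langle P^i\rangle$ is positive definite. By \eqref{eq:a2}, the limiting pair is feasible in \eqref{eq:sdp}. Hence $J^g\ge J^c+\sum_ip^i$.

For $g\in\mathcal G_c$, inequality \eqref{eq:a1} holds with the $c^i$ omitted, so $J^g\ge J^c$.

\subsubsection*{Step 3}
Since $S\succeq0$, equation \eqref{eq:square} gives
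\[
J^g\le J^c+\limsup_{T\to\infty}\frac1T\,\E\int_0^T|U_t+LX_t|_R^2\,dt.
\]
Thus the centralized policy $U=-LX$ attains $J^c$. A minimizer of \eqref{eq:sdp} is a constant design, so Lemma \ref{lm:ach}(b) yields $J^{\hat g(\omega)}\le J^c+\sum_ip^i+O(1/\omega)$. This proves \eqref{eq:main}.

\subsubsection*{Step 4}
Suppose $r^i$ has multiplicity $k\ge d_i$, and let $(P,K)$ be a minimizer. Use an orthonormal basis of actions whose first $k$ vectors span the eigenspace of $r^i$, and split $K=(K_1,K_2)$ accordingly.

With $P$ and $K_2$ fixed, $f^i$ is affine in $K_1$. The feasible values are
\[
K_1=(M-K_2K_2^\top)^{1/2}\,O,
\]
where $O$ is any $d_i\times k$ matrix of operator norm at most one. Since $k\ge d_i$, the singular value decomposition shows that a linear function of $O$ has a minimizer with $OO^\top=\Id$. For this choice $KK^\top=M$. The last assertion of Lemma \ref{lm:ach}(b) completes the proof of Theorem \ref{thm:inf}. \hfill$\square$

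\begin{corollary}\label{cor:zero}
Under Assumptions \ref{as:Q}--\ref{as:S}, $\inf_{g\in\mathcal G_d}J^g=J^c$ if and only if $L^{ji}=0$ for all $j\ne i$.
\end{corollary}
\begin{proof}
For constant designs $f^i=\ell^i$. If $p^i=0$, then \eqref{eq:two} forces $\Omega=0$ at a minimizer, so $L^{ji}=0$ for $j\ne i$. Conversely, if $L$ is block diagonal, the policy $U=-LX$ is decentralized.
\end{proof}

\subsection{Routing networks}
We now display the noise level by writing the flows as $dY=U\,dt+\sigma\,dV$ with $\sigma>0$. The matrices $S$ and $L$ do not depend on $\sigma$.

\begin{corollary}\label{cor:route}
Let $A=0$ and $R=\Id$, and let Assumptions \ref{as:Q}--\ref{as:S} hold. The optimal decentralized average cost exceeds the centralized one by exactly
\begin{align}
2\sigma\sum_{i=1}^n\Big(\big\|L^i(\Sigma^i)^{1/2}\big\|_*-\big\|L^{ii}(\Sigma^i)^{1/2}\big\|_*\Big).\label{eq:price}
\end{align}
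If $d_i=1$ and $L^{ii}\ne0$ for all $i$, an optimal policy $\hat g$ has the form
\begin{align}
U^i_t=-(L\xi_t)^i-\frac{|L^i|}{|L^{ii}|}\,L^{ii}\,(X^i_t-\xi^i_t).\label{eq:over}
\end{align}
\end{corollary}
\begin{proof}
Dividing $Y$ and $U$ by $\sigma$ restores \eqref{eq:Y} and replaces $(B,R,L)$ by $(\sigma B,\sigma^2\Id,L/\sigma)$. The Riccati equation gives $L^{i\top}L^i=Q^{ii}\succ0$. Problem \eqref{eq:sdp} becomes
\[
\min\ \tr(Q^{ii}P)+\sigma^2\tr(\Sigma^iP^{-1})+2\sigma\tr(L^{ii}K)\quad\text{subject to }KK^\top\preceq\Sigma^i.
\]
Write $K=(\Sigma^i)^{1/2}O$ with $O$ of operator norm at most one. The last term then has minimum $-2\sigma\|L^{ii}(\Sigma^i)^{1/2}\|_*$.

Next write $P=(\Sigma^i)^{1/2}\Theta(\Sigma^i)^{1/2}$ and $D=\big((\Sigma^i)^{1/2}Q^{ii}(\Sigma^i)^{1/2}\big)^{1/2}$. The first two terms equal
\[
2\sigma\tr D+\|D\Theta^{1/2}-\sigma\Theta^{-1/2}\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Their minimum is $2\sigma\tr D=2\sigma\|L^i(\Sigma^i)^{1/2}\|_*$, attained at $\Theta=\sigma D^{-1}$. This proves \eqref{eq:price}.

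For $d_i=1$ the minimizer is $P=\sigma\sqrt{\Sigma^i}/|L^i|$ and $K^\top=-\sqrt{\Sigma^i}\,L^{ii}/|L^{ii}|$. It satisfies $KK^\top=M$. In the original units the gain on the private error is $\sigma K^\top/P$, which gives \eqref{eq:over}.
\end{proof}

Under \eqref{eq:over}, a controller responds to private news in its own centralized direction, but with the strength of the whole network's centralized response. The amplification factor does not depend on $\sigma$ or $\Sigma^i$.

\medskip\noindent\underline{Example}\\
Take the two-station network of \citet{OT}, so that $dX^1=dW^1-dY^1+dY^2$ and symmetrically for $X^2$. Let the cost rate be $q(X^1-X^2)^2+|U|^2$ with $q>0$. The centralized policy is $U^i=\sqrt{q/2}\,(X^i-X^j)$, $j\ne i$. The amplification factor is $\sqrt2$, and \eqref{eq:over} becomes
\[
U^i_t=\sqrt q\,\big(X^i_t-TH^i_t\big),\qquad TH^i_t=\Big(1-\frac1{\sqrt2}\Big)\xi^i_t+\frac1{\sqrt2}\,\xi^j_t.
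\]
Each controller routes in proportion to its excess over a threshold that is common knowledge. The price of decentralization is $(2-\sqrt2)\,\sigma\sqrt q\,(\sqrt{\Sigma^1}+\sqrt{\Sigma^2})$.

\subsection{Slotted time}
For scalar stations, the optimality of linear signaling does not depend on continuous time. Let $d_i=m_i=1$ and
\begin{align}
Y^i_t=U^i_t+V^i_t,\qquad X^i_{t+1}=A^iX^i_t+\sum_jB^{ij}Y^j_t+W^i_t.\label{eq:slot}
\end{align}
The variables $V^i_t\sim\mathcal N(0,1)$, the variables $W^i_t\sim\mathcal N(0,\Sigma^i)$ with $\Sigma^i>0$, and the square integrable $X^i_0$ are all independent. The action $U^i_t$ is any square integrable function of $(X^i_{0:t},Y_{0:t-1})$. The cost per slot is $|X_t|_Q^2+|U_t|_R^2$.

For $c\in\mathbb R$, let $P^i(c)$ be the positive solution of
\begin{align}
1=\frac{(A^i)^2}{1+c^2P}+\frac{\Sigma^i}{P}.\label{eq:Pc}
\end{align}
The right side is strictly decreasing in $P$. A solution exists unless $c=0$ and $|A^i|\ge1$, in which case we set $P^i(0)=\infty$.

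\begin{theorem}\label{thm:slot}
Consider \eqref{eq:slot} under Assumption \ref{as:Q}. Suppose that the equations
\[
S=Q+A^\top SA-L^\top\bar RL,\qquad \bar R=R+B^\top SB,\qquad L=\bar R^{-1}B^\top SA
\]
have a solution with $0\preceq S\preceq\gamma Q$ for some $\gamma<\infty$. Then the optimal average cost over all policies is
\begin{align}
\tr(SN)+\sum_{i=1}^n\min_{c\in\mathbb R}\ |E^ic+L^i|_{\bar R}^2\;P^i(c),\label{eq:slotval}
\end{align}
and a time-invariant linear policy attains it.
\end{theorem}
\begin{proof}See Appendix \ref{app:slot}.\end{proof}

\section{Discussion and Conclusion}
\label{sec:diss}

We can now answer the questions of Section \ref{sec:intro}, under the hypotheses of Theorems \ref{thm:fin} and \ref{thm:inf}.

To approach the optimum, a controller needs to remember only its own state, the common estimate $\xi_t$ and the time. Signaling enters the update \eqref{eq:xi} through the difference between the realized flow and the flow that everyone expected. The right departure from centralized control is found by a convex program, separately for each station. In the single-queue routing networks of Corollary \ref{cor:route}, it is a fixed amplification of the response to private news.

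The price of decentralization is the sum of the values of these programs. For the average cost it is positive unless the centralized policy is already decentralized. In the networks of Corollary \ref{cor:route} it is proportional to the noise in the flows, so it vanishes as transfers become perfectly observable.

The mechanism of \citet{W} is absent because of \eqref{eq:hidden}. In his example an action reshapes a state that the other controller cannot see. Here the state moves by the realized flow, which is public, so an action can only reveal the hidden part of the state.

The results have clear limits. The proofs use independent inputs, public flows and linear dynamics. Queues are not reflected at zero, and we prove no limit theorem connecting our model to discrete queues. We do not claim that the infimum is attained outside the cases stated, and slotted time with vector stations is not covered.

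\appendix

\section{Proofs of the Results in Section \ref{sec:SR}}
\label{app:SR}

\begin{proof}[Proof of Property \ref{P:ind}]
On $[0,t]$, let $\mu_0$ be the product of the laws of $Z^1,\dots,Z^n$ and of Wiener measure for $Y$. Apply Girsanov's theorem up to the time at which $\int|U|^2ds$ reaches $k$, and let $k\to\infty$. Since $\int_0^t|U|^2ds<\infty$ almost surely, the law of $(Z,Y)$ has density $\prod_i\Lambda^i$ with respect to $\mu_0$, where
\[
\Lambda^i=\exp\Big(\int_0^tU^{i\top}_sdY^i_s-\frac12\int_0^t|U^i_s|^2ds\Big)
\]
if $\int_0^t|U^i|^2ds<\infty$, and $\Lambda^i=0$ otherwise \citep[cf.][Chap.~7]{LS}. Each $\Lambda^i$ is a function of $(Z^i,Y)$ alone. By Bayes' formula, the conditional law of $Z$ given $Y$ is a product.
\end{proof}

For Property \ref{P:info} we use two classical results and one lemma.

\smallskip\noindent\emph{Filtering equation} (\citealp{FKK}; \citealp[Theorem 8.1]{LS}). Let $dZ=AZ\,dt+dW$ and $dY=U\,dt+dV$. Suppose $W,V$ are independent Brownian motions in a common filtration, $V$ is standard, $Z_0$ is square integrable, and $U$ is adapted with $\E\int_0^T|U|^2dt<\infty$. Then $\nu=Y-\int\hat U\,dt$ is a $\cY_t$-Brownian motion, and $\hat Z_t=\E[Z_t|\cY_t]$ satisfies
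\[
d\hat Z_t=A\hat Z_t\,dt+\kappa_t\,d\nu_t,\qquad \kappa_t=\E[(Z_t-\hat Z_t)\tilde U_t^\top|\cY_t].
\]

\smallskip\noindent\emph{Information formula} \citep{KZZ}. Let $Z$ be a random element. Suppose $\phi$ is adapted to the filtration $\sigma(Z)\vee\cY_t$, $\E\int_0^T|\phi|^2dt<\infty$, and $Y-\int\phi\,dt$ is a standard Brownian motion in that filtration. Then
\[
\MI(Z;\cY_T)=\frac12\,\E\int_0^T\big|\phi_t-\E[\phi_t|\cY_t]\big|^2dt.
\]

The lemma is a standard consequence of the Gaussian maximum entropy property.

\begin{lemma}\label{lm:ent}
Let $Z$ be square integrable with $\ent(Z|\mathcal F)$ finite, and let $P$ be the covariance of $\tilde Z=Z-\E[Z|\mathcal F]$. Then $P\succ0$ and $2\ent(Z|\mathcal F)\le\log\det(2\pi eP)$. If $\zeta\sim\mathcal N(0,\Xi)$, with $\Xi\succ0$, is independent of $(Z,\mathcal F)$, then for every square matrix $\Phi$,
\[
2\ent(\Phi Z+\zeta|\mathcal F)-2\ent(Z|\mathcal F)\ge\log\frac{\det(\Phi P\Phi^\top+\Xi)}{\det P}.
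\]
\end{lemma}
\begin{proof}
We have $\ent(Z|\mathcal F)\le\ent(\tilde Z)$, and the maximum entropy bound gives the first two claims.

Expand $\ent(Z,\Phi Z+\zeta|\mathcal F)$ in both orders. The left side of the last claim is then $2\ent(\zeta)-2\ent(Z|\Phi Z+\zeta,\mathcal F)$. The best linear estimate of $\tilde Z$ from $\Phi\tilde Z+\zeta$ has error covariance $(P^{-1}+\Phi^\top\Xi^{-1}\Phi)^{-1}$, whose determinant is $\det P\,\det\Xi/\det(\Phi P\Phi^\top+\Xi)$. Bound $\ent(Z|\Phi Z+\zeta,\mathcal F)$ by the entropy of a Gaussian with this covariance.
\end{proof}

\begin{proof}[Proof of Property \ref{P:info}]
Fix $i$ and write $Z,A,\Sigma$ for $Z^i,A^i,\Sigma^i$.

By \eqref{eq:hidden}, $P_t=\E Z_tZ_t^\top-\E\hat Z_t\hat Z_t^\top$. The martingale $\hat Z-\int A\hat Z\,dt$ is square integrable. The filtering equation and It\^o's formula therefore give
\[
\dot P_t=AP_t+P_tA^\top+\Sigma-\E[\kappa_t\kappa_t^\top].
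\]
The $i$th block column $\kappa^i_t$ of $\kappa_t$ has mean $K_t$. Hence
\[
M_t=\E[\kappa_t\kappa_t^\top]\succeq\E[\kappa^i_t\kappa_t^{i\top}]\succeq K_tK_t^\top.
\]

Next, $V$ remains a Brownian motion when the whole path of $Z$ is added to the filtration. By the innovation theorem, the drift of $Y$ in the filtration $\sigma(Z)\vee\cY_t$ is $\phi_t=\E[U_t|Z,\cY_t]$. Its $i$th block is $U^i_t$. For $j\ne i$, its $j$th block is $\hat U^j_t$; this follows from Property \ref{P:ind}, since the increments of $W^i$ after $t$ are independent of the past. The information formula gives
\begin{align}
2\,\MI(Z;\cY_T)=\int_0^T\tr\Pi_t\,dt<\infty.\label{eq:MI}
\end{align}
For $t>0$, $Z_t$ is square integrable and has an independent nondegenerate Gaussian summand, so $\ent(Z_t)$ is finite. By \eqref{eq:MI}, every $\ent(Z_t|\cY_u)$ is finite. Lemma \ref{lm:ent} gives $P_t\succ0$, which completes (a). The same holds at $t=0$ for a nondegenerate Gaussian initial state.

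For (b), divide $[s,T]$ by points $t_k$ with spacing $\delta$. The chain rule gives
\begin{align*}
\MI(Z;\cY_T)&\ge\sum_k\MI(Z_{t_{k+1}};\cY_{t_{k+1}}|\cY_{t_k})\\
&=\ent(Z_s|\cY_s)-\ent(Z_T|\cY_T)+\sum_k\big[\ent(Z_{t_{k+1}}|\cY_{t_k})-\ent(Z_{t_k}|\cY_{t_k})\big].
\end{align*}
We have $Z_{t_{k+1}}=e^{A\delta}Z_{t_k}+\zeta_k$, where $\zeta_k$ is Gaussian, is independent of the past, and has covariance $\Sigma\delta+O(\delta^2)$. By Lemma \ref{lm:ent}, twice the $k$th bracket is at least
\[
\delta\big(2\tr A+\tr(\Sigma P_{t_k}^{-1})\big)+O(\delta^2).
\]
The error is uniform in $k$ because $P$ is continuous and positive definite on $[s,T]$. Let $\delta\to0$, use \eqref{eq:MI}, and bound $\ent(Z_T|\cY_T)$ by Lemma \ref{lm:ent}:
\[
\int_0^T\tr\Pi_t\,dt\ge\int_s^T\big(2\tr A+\tr(\Sigma P_t^{-1})\big)\,dt+2\ent(Z_s|\cY_s)-\log\det(2\pi eP_T).
\]
Since $\tr(M_tP_t^{-1})=2\tr A+\tr(\Sigma P_t^{-1})-\frac d{dt}\log\det P_t$, this is \eqref{eq:info} with
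\[
\Delta_s=\int_0^s\tr\Pi_t\,dt+\log\det(2\pi eP_s)-2\ent(Z_s|\cY_s).
\]
For a nondegenerate Gaussian initial state, $\Delta_0=0$.
\end{proof}

\section{Proofs of the Results in Section \ref{sec:prelim}}
\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lm:ach}]
Put $e^i=X^i-\xi^i$. For each station, \eqref{eq:Y}, \eqref{eq:X}, \eqref{eq:ghat} and \eqref{eq:xi} give
\[
de_t=F_te_t\,dt+dW_t-G_t\,dV_t,\qquad F_t=A^i-G_tG_t^\top P_t^{-1}.
\]
Thus the $e^i$ are centered and mutually independent. Moreover
\[
U_t+L_tX_t=\sum_i\Omega^i_te^i_t,\qquad \Omega^i_t=E^iG_t^{i\top}(P^i_t)^{-1}+L^i_t.
\]
If $\Theta^i_t$ is the covariance of $e^i_t$, it follows that
\begin{align}
\E|U_t+L_tX_t|_R^2=\sum_i\tr(\Omega^{i\top}_tR\,\Omega^i_t\Theta^i_t).\label{eq:rate}
\end{align}
We have $\dot\Theta=F\Theta+\Theta F^\top+\Sigma^i+GG^\top$. By \eqref{eq:M}, the difference $D_t=\Theta_t-P_t$ satisfies
\begin{align}
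\dot D_t=F_tD_t+D_tF_t^\top+(M_t-G_tG_t^\top).\label{eq:D}
\end{align}
Also
\[
\tr(\Omega^\top R\,\Omega P)=\tr(\Gamma P)+2\tr(HG)+\tr(GR^{ii}G^\top P^{-1}).
\]
Averaging over the phase of $\chi$ in \eqref{eq:G} turns $G$, $GG^\top$ and $GR^{ii}G^\top$ into $K$, $M$ and $KR^{ii}K^\top+r^i(M-KK^\top)$, respectively. Consequently both
\begin{align}
M_t-G_tG_t^\top\qquad\text{and}\qquad\tr(\Omega_t^\top R\,\Omega_tP_t)-\ell_t(P_t,K_t,M_t)\label{eq:osc}
\end{align}
are finite sums of terms $a_t\cos(2\pi k\omega t)$, where $k\ge1$ and $a$ is locally integrable and independent of $\omega$.

(a) Here $D_0=0$. The norms of $F_t$, $M_t-G_tG_t^\top$ and $\Omega_t^\top R\,\Omega_t$ are bounded by one integrable function that does not depend on $\omega$. By the Riemann--Lebesgue lemma, $\int_0^t(M-GG^\top)\,ds\to0$ for each $t$ as $\omega\to\infty$. The convergence is uniform on $[0,T]$ by equicontinuity. Gronwall's inequality applied to \eqref{eq:D} gives $\sup_{t\le T}|D_t|\to0$. We may therefore replace $\Theta$ by $P$ in the integral of \eqref{eq:rate}. The Riemann--Lebesgue lemma applied to the second expression in \eqref{eq:osc} proves (a).

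(b) Now $F_t$ has period $\tau=1/\omega$ and is bounded uniformly in $\omega$. Its mean $\bar F=A^i-MP^{-1}$ satisfies
\[
\bar FP+P\bar F^\top=-(\Sigma^i+M)\prec0.
\]
The transition matrix over one period is $\Phi=\Id+\tau\bar F+O(\tau^2)$. Hence $\Phi P\Phi^\top\preceq(1-\eta\tau)P$ for some $\eta>0$ and all small $\tau$. The forcing term in \eqref{eq:D} has mean zero over a period, so
\[
D_{(k+1)\tau}=\Phi D_{k\tau}\Phi^\top+O(\tau^2).
\]
Let $b_k$ be the least $b$ with $-bP\preceq D_{k\tau}\preceq bP$. Then $b_{k+1}\le(1-\eta\tau)b_k+O(\tau^2)$, and so $\limsup_kb_k=O(\tau)$. Within a period, $D$ changes by $O(\tau)(1+b_k)$. Thus $\limsup_t|D_t|=O(\tau)$. Together with \eqref{eq:rate}, \eqref{eq:osc} and the equality $\ell=f$ for constant designs, this gives the bound.

If $M=KK^\top$, then $G=K$ and the forcing term vanishes. The matrix $F=\bar F$ is stable, so $D_t\to0$.
\end{proof}

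\section{Proof of Theorem \ref{thm:slot}}
\label{app:slot}

Completing the square gives \eqref{eq:square} with sums in place of integrals and $\bar R$ in place of $R$. Fix a station, write $a=A^i$ and $\Sigma=\Sigma^i$, and put
\[
\varphi(c)=|E^ic+L^i|^2_{\bar R}=\Gamma+2Hc+\rho c^2\ \ge0,\qquad \rho=\bar R^{ii}>0.
\]
The Riccati equation gives $\Gamma=Q^{ii}+(a^2-1)S^{ii}$, which is positive if $|a|\ge1$. So $\varphi(c)P^i(c)$ tends to infinity as $|c|\to\infty$, and also as $c\to0$ when $|a|\ge1$. The minimum in \eqref{eq:slotval} is therefore attained.

\medskip\noindent\underline{Upper bound}\\
Let $c$ be a minimizer, $P=P^i(c)$ and $G=acP/(1+c^2P)$. Starting from $\xi_0=\E X_0$, use
\begin{align*}
U^i_t&=-(L\xi_t)^i+c\,(X^i_t-\xi^i_t),\\
\xi^i_{t+1}&=a\xi^i_t+\sum_jB^{ij}Y^j_t+G\big(Y^i_t+(L\xi_t)^i\big).
\end{align*}
The errors $e^i=X^i-\xi^i$ are centered and independent, and
\[
e_{t+1}=\frac{a}{1+c^2P}\,e_t+W_t-GV_t.
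\]
By \eqref{eq:Pc}, $P$ is a fixed point of the affine recursion for the variance. The constant term of that recursion is positive, so its slope is less than one and the variance tends to $P$. The cost of this policy is thus at most \eqref{eq:slotval}.

\medskip\noindent\underline{Lower bound}\\
Take any policy with finite average cost, and let $Z^i_{t+1}=A^iZ^i_t+W^i_t$ with $Z^i_0=X^i_0$. The density of $Y_{0:t-1}$ given $Z$ is a product over $i$ of functions of $(Z^i,Y_{0:t-1})$. Hence the pairs $(Z^i_{0:t},V^i_t)$ are conditionally independent given $Y_{0:t-1}$.

Define $P_t,K_t,\Pi_t$ as in Section \ref{sec:SR}, conditioning on $Y_{0:t-1}$. As in Property \ref{P:split}, the station contributes $\Gamma P_t+2HK_t+\rho\Pi_t$ to $\E|U_t+LX_t|^2_{\bar R}$.

Let $P_t^+$ be the mean square error of estimating $Z^i_t$ from $Y_{0:t}$. Then
\begin{align}
P_{t+1}&=a^2P_t^++\Sigma,\label{eq:s1}\\
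K_t^2&\le(1+\Pi_t)(P_t-P_t^+).\label{eq:s2}
\end{align}
To see \eqref{eq:s2}, note that $K_t=\E[\tilde X^i_t(\tilde U^i_t+V^i_t)]$. The second factor is a function of $Y_{0:t}$ with variance $1+\Pi_t$. We may thus replace $\tilde X^i_t$ by $\E[\tilde X^i_t|Y_{0:t}]$, whose variance is $P_t-P_t^+$, and apply the Cauchy--Schwarz inequality.

For $t\ge1$, conditional independence and the Gaussian channel capacity bound give
\[
2\ent(Z^i_t|Y_{0:t-1})-2\ent(Z^i_t|Y_{0:t})=2\,\MI(Z^i_t;Y^i_t|Y_{0:t-1})\le\log(1+\Pi_t).
\]
These entropies are finite, and Lemma \ref{lm:ent} gives
\[
2\ent(Z^i_{t+1}|Y_{0:t})-2\ent(Z^i_t|Y_{0:t})\ge\log(a^2+\Sigma/P_t^+).
\]
Subtracting and summing, we obtain
\begin{align}
\sum_{t=1}^T\log(a^2+\Sigma/P_t^+)\le\sum_{t=1}^T\log(1+\Pi_t)+P_{T+1}+\mathrm{const}.\label{eq:s3}
\end{align}

Now take the means $\langle x\rangle=\beta\sum_{t\ge1}(1-\beta)^{t-1}x_t$ and argue as in Step 2 of Section \ref{sec:infinite}. The means of $P_t,P_t^+,K_t,\Pi_t$ are bounded as $\beta\to0$. Let $P,P^+,K,\Pi$ be their limits along a sequence common to all stations. The average cost is at least $\tr(SN)$ plus the sum over stations of $\Gamma P+2HK+\rho\Pi$.

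The function $x\mapsto\log(a^2+\Sigma/x)$ is convex and $x\mapsto\log(1+x)$ is concave. With the Cauchy--Schwarz and Jensen inequalities, \eqref{eq:s1}--\eqref{eq:s3} yield $0<P^+\le P$ and
\[
P=a^2P^++\Sigma,\qquad K^2\le(1+\Pi)(P-P^+),\qquad 1+\Pi\ge P/P^+.
\]
Choose $c$ with $c^2P^2=(1+\Pi)(P-P^+)$ and $Hc\le0$. Then $HK\ge HcP$. The inequality $1+\Pi\ge P/P^+$ gives both of the bounds
\[
P/P^+-1\ \le\ c^2P\ \le\ \Pi.
\]
The right-hand bound shows that $\Gamma P+2HK+\rho\Pi\ge\varphi(c)P$. The left-hand bound shows that $P^+\ge P/(1+c^2P)$, so that
\[
1\ge\frac{a^2}{1+c^2P}+\frac{\Sigma}{P}.
\]
By \eqref{eq:Pc}, this means $P\ge P^i(c)$. Since $\varphi\ge0$, the station contributes at least $\varphi(c)P^i(c)$. Summing over the stations proves the theorem. \hfill$\square$

\end{document}
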